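\documentclass{amsart}
\usepackage{amssymb,geometry}
\usepackage[numbers]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Tay}{\mathcal{T}}
\newcommand{\Was}{\mathsf{W}_1}

\title[Root-$n$ inference beneath Gaussian noise]{Inferring invariant measures beneath Gaussian noise:\\ root-$n$ rates and sharp exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The long-run statistics of a chaotic system often have to be estimated from one noisy trajectory. Lalley showed that Gaussian observation noise cannot be removed from such a trajectory, however small its variance, and Lalley and Nobel asked whether estimation remains possible when denoising is not. We show that it remains possible at the parametric rate. Consider an unknown uniformly hyperbolic system with entropy dimension $d$, observed at a fixed noise level below a threshold. Along every orbit, the time average of any observable with smoothness $\gamma>1+d/2$ can be estimated with error $O(n^{-1/2})$. The smoothness threshold is sharp, and a threshold on the noise is necessary. As the noise level decreases, the minimax exponent converges to $\min\{\gamma/(d+2),1/2\}$ for observables, and to $1/(d+2)$ for the whole measure in Wasserstein distance. The estimator learns the system through local regressions on itineraries, and uses the fit to replace the observable by a polynomial in the neighboring states.
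\end{abstract}

\maketitle

{\it Keywords:} Deconvolution; Errors in variables; Hyperbolic dynamics; Invariant measure; Minimax rate

\section{Introduction}

Chaotic systems are usually described through their invariant measures, since individual trajectories cannot be predicted far ahead. These measures are also used as training targets for learned models of the dynamics \citep{jiang,botvinick}. The data, however, are typically noisy measurements $Y_t=x_t+\sigma\xi_t$ of a single orbit $x_{t+1}=F(x_t)$ of an unknown map. For hyperbolic attractors and Gaussian noise, the states $x_t$ cannot be recovered consistently at any $\sigma>0$, even when $F$ is known \citep{lalley,lalleynobel}. Lalley and Nobel \citep[Section 1]{lalleynobel} list the invariant measure among the quantities of interest, and ask ``whether estimation is still possible when noise removal is not''. This article determines how accurately the invariant measure can be estimated when $\sigma$ is small but does not shrink with the sample size $n$.

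As an example, take the cat map on a two-dimensional torus that has been embedded in Euclidean space by an unknown smooth map. If the time order is ignored, estimating the distribution of the states is a Gaussian deconvolution problem, and the general theory gives a logarithmic rate. Our results show that the mean of any observable with more than two derivatives can be estimated with error $O(n^{-1/2})$. This is the order of the sampling error of a noiseless trajectory.

We make two contributions: (1) an estimator that attains the root-$n$ rate for observables of smoothness $\gamma>1+d/2$, uniformly over a nonparametric class of hyperbolic systems and over all their orbits; and (2) matching upper and lower bounds on the minimax exponent in the small-noise limit, for every $\gamma>0$ and for Wasserstein loss, with a proof that the root-$n$ rate is lost at large noise. Here $d$ is a ratio of entropy to contraction rate, defined in Assumption \ref{ass}.

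We first review work related to the estimator. Consistent denoising under noise bounded by a fraction of the expansivity constant is established in \citep{lalley,lalleynobel}, by averaging observations whose surrounding windows match. For unbounded noise, \citep{mmnp} prove consistency of maximum likelihood in parametrized families, and \citep{mcgoffnobel} study limits of empirical risk minimizers. Forecasting is treated in \citep{steinwart}, and fluctuations of the uncorrected empirical measure in \citep{maldonado}. The survey \citep{review} describes observational noise as the least developed of the settings it considers. We know of no published result that gives the root-$n$ rate for general smooth observables with unknown dynamics, or that identifies the minimax exponent for the invariant measure.

Several of our ingredients come from earlier work. The window matching is that of \citep{lalley}. Replacing a global reconstruction problem by iterated local errors-in-variables regressions is a technique used for manifolds in \citep{dunsonwu}. Unbiased estimation of polynomials under Gaussian error is classical \citep{stefanski}. Our correction is insensitive to the pilot fit to high order, as in orthogonal machine learning \citep{mackey}, and its aim resembles that of noise-robust polynomials \citep{sherstov}. The new step is the construction in Theorem \ref{thm:conversion}, which cancels the effect of wrongly matched windows.

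Concerning the minimax theory, logarithmic rates for Gaussian deconvolution from independent samples go back to \citep{carrollhall,fan}. For bounded support the Wasserstein rate is $\log\log n/\log n$ \citep{wuyang}. Without noise, the Wasserstein exponent on a set of dimension $d>2$ is $1/d$ \citep{weedbach}, so in our setting the noise costs two dimensions. We use the multiscale bound on Wasserstein distance as in \citep{weedbach}, and moment-matching priors and Gaussian sample duplication as in \citep{lepski,cailow}. Table \ref{tab} lists the main symbols.

\begin{table}[ht]
\caption{Main notation.}\label{tab}
\begin{tabular}{|l|l|}
\hline Symbol & Meaning\\ \hline\hline
$Q$, $|\cdot|$ & The cube $[0,1]^D$ and the maximum norm\\
$\Omega$, $x^t$ & The set of orbits, and the shifted sequence $(x_{t+i})_{i\in\mathbb Z}$\\
$W_\ell$ & The time window of radius $\ell$\\
$\delta,\theta,K,d$ & The constants of the class of systems\\
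$\mu_n$ & The empirical measure of the hidden orbit\\
$A_t$, $B_t$ & The polynomial rounding and the safe rounding of $x_t$\\
$c$, $\Loss_t(c)$ & A decoder and its loss at time $t$\\
$(I,T,H)$, $\langle H\rangle$ & A term and its value\\
$\tilde P$ & The unbiased estimator of a polynomial $P$\\
\hline
\end{tabular}
\end{table}

\section{Deconvolution via local regression on itineraries}

\subsection{Setup of the estimation problem}
Let $Q=[0,1]^D$. Fix one of the two families of integer intervals $W_\ell=[-\ell,\ell]$ or $W_\ell=[0,\ell]$, $\ell\ge0$. The first is meant for invertible maps and the second for expanding maps. Fix constants $\delta,\theta\in(0,1)$, $K\ge1$ and $d>0$, and put $\eta=\delta/16$.

\begin{assumption}\label{ass}
The set $\Omega\subset Q^{\mathbb Z}$ is shift invariant, and the following hold for every $\ell\ge0$.

(a) If $x,x'\in\Omega$ and $|x_i-x_i'|\le\delta$ for all $i\in W_\ell$, then $|x_0-x_0'|\le K\theta^\ell$.

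(b) A subset of $\Omega$ in which any two members differ by more than $\eta$ at some site of $W_\ell$ has at most $K\theta^{-d\ell}$ members.

The data are $Y_t=x_t+\sigma\xi_t$, $t=1,\ldots,n$, where $x\in\Omega$ and the $\xi_t\sim\mathcal N(0,I_D)$ are independent.
\end{assumption}

The orbits in a compact hyperbolic set of a diffeomorphism satisfy (a) \citep[Section 6.4]{katok}. By the definition of the topological entropy $h$, they satisfy (b) for every $d>2h/\log(1/\theta)$. Expanding maps satisfy the one-sided version for every $d>h/\log(1/\theta)$. We call $d$ the entropy dimension. It is at least the box dimension of the invariant set. It can be taken equal to that dimension for the doubling map ($d=1$), the cat map ($d=2$), and the repellers and horseshoes of Section \ref{sec:lower}.

The constants in Assumption \ref{ass} and $\sigma$ are known. The set $\Omega$ and the orbit $x$ are unknown. For a fixed $m\ge1$, the target is
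\[
\mu_n=\frac1n\sum_{t=1}^n\delta_{(x_t,\ldots,x_{t+m-1})},\qquad \mu_n(f)=\int f\,d\mu_n .
\]
Taking $m>1$ includes time correlations. No ergodicity is needed to estimate $\mu_n$. Corollary \ref{cor:invariant} passes from $\mu_n$ to the invariant measure.

For $\gamma>0$, put $\gamma'=\gamma+1-\lceil\gamma\rceil\in(0,1]$. For a function $f$ on a unit cube, with values in a finite-dimensional normed space, let $\|f\|_\gamma$ be the maximum of the suprema of its partial derivatives of order at most $\lceil\gamma\rceil-1$ and the $\gamma'$-H\"older constants of those of top order. Thus $\gamma=1$ means Lipschitz. The Wasserstein distance $\Was$ is taken with respect to $|\cdot|$. Throughout, we fix $\gamma>0$ and a real number $k$ with
\begin{equation}\label{eq:k}
k\ge\gamma,\qquad k>1+d/2,
\end{equation}
and put $r=\lceil k\rceil-1\ge1$. The tuning parameters $z>1$, $L$, $w$ and $q$ are chosen in Section \ref{sec:parameters}.

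\subsection{Unbiased estimation of polynomials}
Draw independent $\zeta_t\sim\mathcal N(0,I_D)$, and set $Y_t'=Y_t+\sigma\zeta_t$ and $Y_t''=Y_t-\sigma\zeta_t$. These are two independent observations of the orbit, each with noise variance $2\sigma^2$. For a polynomial $P$ in finitely many states, let $\tilde P=\exp(-\sigma^2\Delta)P$, where $\Delta$ is the Laplacian. The exponential series terminates, and
\[
\E\tilde P(Y'^{\,t})=\E\tilde P(Y''^{\,t})=P(x^t).
\]

\subsection{Two random roundings}
Let $\G=\{0,1/q,\ldots,1\}^D$, with $q\ge2/\eta$. For $a\in\G$ and $u\in Q$, let
\[
p_a(u)=\prod_{j=1}^D\binom{q}{qa_j}u_j^{qa_j}(1-u_j)^{q-qa_j}
\]
be the Bernstein weights. Fix a smooth $\varphi:\mathbb R^D\to[0,1]$ with $\varphi(v)=1$ for $|v|\le\eta/2$ and $\varphi(v)=0$ for $|v|\ge\eta$. Define
\[
\chi_b(u)=\frac{\varphi(b-u)}{\sum_{b'\in\G}\varphi(b'-u)},\qquad
\rho_{ab}(u)=p_a(u)\{1-\varphi(a-u)\}\chi_b(u),\qquad
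\epsilon_q=\sum_{a,b\in\G}\|\rho_{ab}\|_{r+1}.
\]
Given $x\in Q^{\mathbb Z}$, let the pairs $(A_t,B_t)\in\G^2$ be independent over $t$ and independent of the data, with
\begin{equation}\label{eq:coupling}
\pr(A_t=a,B_t=b)=p_a(x_t)\varphi(a-x_t)1\{a=b\}+\rho_{ab}(x_t).
\end{equation}
The \emph{polynomial rounding} $A_t$ has law $p_a(x_t)$. The \emph{safe rounding} $B_t$ always satisfies $|B_t-x_t|\le\eta$. They rarely differ, in the strong sense that $\epsilon_q\to0$ as $q\to\infty$ (Lemma \ref{lem:eps}). Neither rounding is observed. They serve only to define functions of $x$.

\subsection{Main challenges and motivation}
By Assumption \ref{ass}(a), the safe itinerary $B_{t+W_\ell}$ determines $x_t$ to within $K\theta^\ell$. If the itineraries were observed, the system could be learned by regressing $Y_t$ on them. The difficulty is that Gaussian noise corrupts a positive fraction of any symbols computed from the data. The resulting errors-in-variables bias does not decrease with $n$.

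On the other hand, the expectation of any function of finitely many $A_t$ is a polynomial in $x$, and can be estimated without bias. We therefore exchange safe symbols for polynomial ones, one site at a time. Each exchange leaves a small smooth function of one state. We expand that function about the value predicted by a regression fit, which introduces further safe symbols. This recursion turns out to be a contraction. Its bias is a small multiple of the loss of the fit, so it can also be used to improve the fit.

\subsection{Conversion to polynomials}
A \emph{decoder} is a family $c=(c_0,\ldots,c_L)$ of maps $c_\ell:\G^{W_\ell}\to Q$ such that, with $K_1=(K+1)/\theta$,
\begin{equation}\label{eq:decoder}
|c_\ell(b)-c_{\ell-1}(b_{W_{\ell-1}})|\le K_1\theta^\ell\qquad(1\le\ell\le L,\ b\in\G^{W_\ell}).
\end{equation}
Its loss at time $t$ is $\Loss_t(c)=\E_B|x_t-c_L(B_{t+W_L})|^k\le1$, where the expectation is over $B$ only.

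A \emph{term} is a triple $(I,T,H)$. Here $I$ is a finite integer interval containing $0$, and $T\subset I$. The function $H(a_I,b_T,u_I)$ is defined on $\G^I\times\G^T\times Q^I$, takes values in a finite-dimensional normed space, and is a polynomial of degree at most $r$ in each scalar coordinate of $u_I$. The \emph{value} and the \emph{weight} of the term are
\[
\langle H\rangle(x)=\E H(A_I,B_T,x_I)\qquad\text{and}\qquad z^{|I|+|T|}\|H\|_\infty .
\]
If $T=\emptyset$, the value is a polynomial in $x_I$ of degree at most $q+r$ in each scalar coordinate, bounded by $\|H\|_\infty$ on $Q^I$.

Suppose that $T\neq\emptyset$, and let $t=\min T$. Let $H'$ be $H$ with $a_t$ substituted for $b_t$, and let
\begin{equation}\label{eq:G}
G=\sum_{a,b\in\G}\rho_{ab}(u_t)\big\{H|_{a_t=a,\,b_t=b}-H|_{a_t=b_t=a}\big\}.
\end{equation}
Write $\Tay_yG$ for the Taylor polynomial of $G$ of degree $r$, in the variable $u_t$, about $y\in Q$. Put
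\[
G_0=\Tay_{c_0(b_t)}G,\qquad G_\ell=\Tay_{c_\ell(b_{t+W_\ell})}G-\Tay_{c_{\ell-1}(b_{t+W_{\ell-1}})}G\quad(1\le\ell\le L).
\]
To \emph{rewrite} $(I,T,H)$ is to replace it by the terms
\begin{equation}\label{eq:rewrite}
(I,T\setminus\{t\},H')\qquad\text{and}\qquad\big(I\cup(t+W_\ell),\,T\cup(t+W_\ell),\,G_\ell\big)\quad(0\le\ell\le L).
\end{equation}
Algorithm \ref{alg:convert} iterates this operation. Its output is linear in the input functions, is computed coordinate by coordinate, and does not depend on the choice of norm. It involves only the states $x_i$ with $|i|<w$.

\begin{algorithm}[ht]
Delete the terms with $|I|>w$. Rewrite every remaining term that has $T\ne\emptyset$.

Perform Step 1 a total of $2w$ times.

Delete the terms with $|I|>w$ or $T\neq\emptyset$. Output the sum $P$ of the values of the remaining terms.
\caption{Conversion of a finite list of terms to a polynomial, given a decoder.}\label{alg:convert}
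\end{algorithm}

\subsection{Regression phase}
We divide the times among stages as follows. Cut $\{1,\ldots,n\}$ into $\lfloor n/w\rfloor$ consecutive blocks of length $w$ and a remainder. Give the blocks independent labels, equal to $s\ge1$ with probability $2^{-s}$. Let $S_s$ be the union of the blocks that have label $s$ and have two neighbors with label $s$. Let $S_s^+$ be the union of these blocks and their neighbors. The sets $S_s^+$ are disjoint. Define measures on the times by
\[
\lambda_s=\frac{8^s}{n}1_{S_s},\qquad\lambda_s^+=\frac{8^s}{n}1_{S_s^+}\quad(s\ge1),\qquad\lambda_0^+=\frac1n1_{\{1,\ldots,n\}}.
\]
For a word $\beta\in\G^{W_\ell}$, the local regression at $\beta$ uses the term with $I=T=W_\ell$ and
\[
H^\beta=1\{|b_i-\beta_i|\le4\eta\text{ for all }i\in W_\ell\}\,(1,u_0)\in\mathbb R\times\mathbb R^D .
\]

\begin{algorithm}[ht]
Set $s=s_0=\lceil\log_2n\rceil$, and let $c^{(s_0)}$ be a constant decoder.

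For each $\ell\le L$ and $\beta\in\G^{W_\ell}$, convert $H^\beta$ to a polynomial $P^\beta$ using $c^{(s)}$. Compute $(\hat v_0(\beta),\hat v_1(\beta))=\sum_t\lambda_s(t)\tilde P^\beta(Y'^{\,t})$. Let $\bar c(\beta)=\hat v_1(\beta)/\hat v_0(\beta)$ if $\hat v_0(\beta)>0$, and $\bar c(\beta)=0$ otherwise.

For $\ell=0,\ldots,L$ in turn, define $c^{(s-1)}_\ell(\beta)$ by clipping $\bar c(\beta)$ coordinatewise to a box. The box is $Q$ if $\ell=0$, and $\{u\in Q:|u-c^{(s-1)}_{\ell-1}(\beta_{W_{\ell-1}})|\le K_1\theta^\ell\}$ otherwise.

Decrease $s$ by one and return to Step 2, until $s=0$. Output $\hat c=c^{(0)}$.
\caption{Iterated local regression for the decoder.}\label{alg:decoder}
\end{algorithm}

\subsection{Estimation phase}\label{sec:estimation}
Let $f$ be a function on $Q^m$ with $\|f\|_\gamma<\infty$. Let $f^{[\ell]}$ be its Taylor polynomial of degree $\lceil\gamma\rceil-1$ about $(\hat c_\ell(b_{i+W_\ell}))_{0\le i<m}$, and put $f^{[-1]}=0$. Using $\hat c$, convert the terms
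\begin{equation}\label{eq:fterms}
I=T=[-\ell,\ell+m-1],\qquad H_\ell=f^{[\ell]}-f^{[\ell-1]}\qquad(0\le\ell\le L)
\end{equation}
to a polynomial $P_f$. The estimator of $\mu_n(f)$ is
\[
\hat I(f)=\frac1n\sum_{t=w+1}^{n-w}\tilde P_f(Y''^{\,t}).
\]

To estimate the measure itself, take $\gamma=1$. Let $\phi_j$ be the vector of multilinear hat functions on the grid of mesh $2^{-j}$ in $Q^m$. The vector $\mu_n(\phi_j)$ has at most $N_j=\lceil C_02^{dj}\rceil$ nonzero entries, for a known constant $C_0$ (Appendix \ref{app:upper}). Obtain $\hat p_j$ from $\hat I(\phi_j)$ by keeping the $N_j$ entries of largest absolute value and setting the others to zero. With $J=\lceil(\log_2n)/(d+2)\rceil$, let $\hat\mu$ minimize
\begin{equation}\label{eq:LP}
\sum_{j=0}^J2^{-j}\|\nu(\phi_j)-\hat p_j\|_{\ell^1}
\end{equation}
over probability measures $\nu$ on the grid of mesh $2^{-J}$. This is a linear program.

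\subsection{Selection of parameters}\label{sec:parameters}
We take
\[
z=\theta^{-\min(\gamma',\,k-1-d/2)/8},\qquad
L=\Big\lceil\frac{\log n}{2k\log(1/\theta)}\Big\rceil,\qquad
w=\Big\lceil\frac{\log n}{\log z}\Big\rceil+m .
\]
Then $\theta^{kL}\le n^{-1/2}$, $z^{-w}\le1/n$, and
\begin{equation}\label{eq:z}
z^4\max\{\theta,\theta^{\gamma'},\theta^{k-1-d/2}\}<1 .
\end{equation}
The integer $q$ is a large constant, fixed in the proof of Theorem \ref{thm:decoder}. We assume $n\ge4w$, since the risk bounds below are trivial for bounded $n$. Terms with the same $(I,T)$ can be merged, and $w$ and $L$ are $O(\log n)$. The method therefore uses $n^{O(1)}$ arithmetic operations and evaluations of $f$, $\varphi$ and their derivatives.

\section{Theoretical analysis}

In the upper bounds, $C$ denotes a constant that depends only on $D,m,\delta,\theta,K,d,\gamma,k$ and the fixed cutoff $\varphi$. It does not depend on $q$, $n$, $\sigma$, $\Omega$, $x$, or the normed space in which the terms take values.

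\subsection{Bias and variance of the conversion}
The first theorem holds for an arbitrary sequence $x$. Its proof is in Appendix \ref{app:conversion}.

\begin{theorem}\label{thm:conversion}
Let $q$ be sufficiently large. Let $c$ be a decoder, and let $P$ be the output of Algorithm \ref{alg:convert} for a list of terms with total weight $\omega$. For every $x\in Q^{\mathbb Z}$ the following hold.

(1) With the sum on the left taken over the input terms,
\[
\Big\|P(x)-\sum\langle H\rangle(x)\Big\|\le C\omega\Big\{\epsilon_q\sum_{|t|<w}z^{-|t|}\Loss_t(c)+\frac1n\Big\}.
\]

(2) There is $\sigma_0>0$, depending only on $q,r,D,z$, with the following property. If $\sigma\le\sigma_0$, the norm is Euclidean, $Z$ is $Y'$ or $Y''$, and $\lambda$ is a fixed function on $\{w,\ldots,n-w+1\}$, then
\[
\E\Big\|\sum_t\lambda(t)\{\tilde P(Z^t)-P(x^t)\}\Big\|^2\le C\omega^2\sum_t\lambda(t)^2 .
\]
\end{theorem}

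\textbf{Interpretation of the bias bound.} The loss $\Loss_t(c)$ is evaluated on safe symbols. It can therefore tend to zero, although no function of the data estimates $x_t$ consistently. The factor $\epsilon_q$ in front of it makes Algorithm \ref{alg:decoder} a contraction.

\subsection{Accuracy of the local regressions}
The next theorem is proved in Appendix \ref{app:decoder}.

\begin{theorem}\label{thm:decoder}
Under Assumption \ref{ass} and \eqref{eq:k}, there are $q$ and $\sigma_0>0$, depending on the same quantities as $C$, such that for all $\sigma\le\sigma_0$,
\[
\E\Big\{\frac1n\sum_{t=1}^n\Loss_t(\hat c)\Big\}\le Cn^{-1/2}.
\]
\end{theorem}

\subsection{Estimation of time averages and invariant measures}
We now state the main upper bounds. The proofs are in Appendix \ref{app:upper}.

\begin{theorem}\label{thm:upper}
Under the conditions of Theorem \ref{thm:decoder}, the following hold for every $\Omega$, every $x\in\Omega$ and every $\sigma\le\sigma_0$.

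(1) For every real function $f$ on $Q^m$ with $\|f\|_\gamma<\infty$,
\[
\E|\hat I(f)-\mu_n(f)|\le C\|f\|_\gamma\,n^{-\gamma/(2k)}.
\]
In particular, if $\gamma>1+d/2$, the choice $k=\gamma$ gives the bound $C\|f\|_\gamma\,n^{-1/2}$.

(2) With $\gamma=1$, we have $\E\,\Was(\hat\mu,\mu_n)\le Cn^{-1/(2k)}\log n$.
\end{theorem}

\begin{corollary}\label{cor:invariant}
Suppose that $x$ is a stationary process with paths in $\Omega$, independent of the noise. Let $\mu$ be the law of $X_t=(x_t,\ldots,x_{t+m-1})$. Suppose that $|\mathrm{cov}\{g(X_0),g(X_t)\}|\le K_2\theta_2^{\,t}\|g\|^2_{\min(\gamma,1)}$ for all real $g$ and $t\ge0$, where $\theta_2<1$. Then Theorem \ref{thm:upper} holds with $\mu$ in place of $\mu_n$, and with $C$ depending also on $K_2$ and $\theta_2$.
\end{corollary}

The covariance condition holds for equilibrium states of H\"older potentials on mixing Axiom A basic sets, including the Sinai--Ruelle--Bowen measures of mixing $C^2$ hyperbolic attractors \citep{bowen}.

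\subsection{Lower bounds}\label{sec:lower}
Define the minimax risks
\[
\mathcal R_n(\gamma,\sigma)=\sup_{\|f\|_\gamma\le1}\ \inf_{\hat I}\ \sup_{\Omega,\,x\in\Omega}\E|\hat I-\mu_n(f)|,\qquad
\mathcal R_n^{W}(\sigma)=\inf_{\hat\mu}\ \sup_{\Omega,\,x\in\Omega}\E\,\Was(\hat\mu,\mu_n),
\]
where $\Omega$ ranges over the sets satisfying Assumption \ref{ass}. Clearly $\mathcal R^W_n(\sigma)\ge\mathcal R_n(1,\sigma)$.

The lower bounds use perturbations of two standard systems. Let $M\ge2$, and choose $g_1,\ldots,g_M\in\mathbb R^{D_0}$ so that the cubes $g_j+\theta[0,1]^{D_0}$ are disjoint and lie in $(0,1)^{D_0}$. Put $\Pi(o_0,o_1,\ldots)=\sum_{i\ge0}\theta^ig_{o_i}$. Each symbol sequence $o\in\{1,\ldots,M\}^{\mathbb Z}$ defines an orbit $\pi(o)$ of either system.
\begin{itemize}
\item The affine repeller has $\pi_t(o)=\Pi(o_t,o_{t+1},\ldots)$, with $D=D_0$, $W_\ell=[0,\ell]$ and $\theta^{-d}=M$.
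\item The affine horseshoe has $\pi_t(o)=\{\Pi(o_t,o_{t+1},\ldots),\Pi(o_{t-1},o_{t-2},\ldots)\}$, with $D=2D_0$, $W_\ell=[-\ell,\ell]$ and $\theta^{-d}=M^2$.
\end{itemize}
In both cases $d$ is the box dimension, and its possible values are dense in $(0,D)$. The following theorem is proved in Appendix \ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $D,W_\ell,\theta,d$ be those of one of these systems. Let $\delta$ be small enough, and then $K$ large enough. For every $\gamma>0$ the following hold for all large $n$, with $c_*>0$ independent of $n$.

(1) For every $\sigma>0$ and $\varepsilon>0$,
\[
\mathcal R_n(\gamma,\sigma)\ge c_*\max\big\{n^{-\gamma/(d+2)-\varepsilon},\,n^{-1/2}\big\}.
\]

(2) There is $\sigma_1$, depending only on the system, such that for every $\sigma>\sigma_1$,
\[
\mathcal R_n(\gamma,\sigma)\ge c_*\,n^{-\gamma\log(1/\theta)/\log(\sigma/\sigma_1)}.
\]
\end{theorem}

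Take $k=\gamma$ in Theorem \ref{thm:upper} if $\gamma>1+d/2$, and let $k$ decrease to $1+d/2$ otherwise. Together with Theorem \ref{thm:lower}, this gives the exponents.

\begin{corollary}\label{cor:exponent}
In the setting of Theorem \ref{thm:lower},
\[
\lim_{\sigma\downarrow0}\liminf_{n\to\infty}\frac{-\log\mathcal R_n(\gamma,\sigma)}{\log n}=\min\Big\{\frac{\gamma}{d+2},\frac12\Big\},\qquad
\lim_{\sigma\downarrow0}\liminf_{n\to\infty}\frac{-\log\mathcal R^W_n(\sigma)}{\log n}=\frac1{d+2},
\]
and the same holds with $\limsup$ in place of $\liminf$. If $\gamma>1+d/2$, then $\mathcal R_n(\gamma,\sigma)\asymp n^{-1/2}$ for each $\sigma\in(0,\sigma_0]$.
\end{corollary}

\textbf{The condition on $\gamma$.} For $\gamma<1+d/2$ the root-$n$ rate fails at every $\sigma>0$. The reason is that there are about $\varrho^{-d}$ cylinders of diameter $\varrho$, each visited about $n\varrho^d$ times. Their positions can be resolved only when $n\varrho^{d+2}$ is large.

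\textbf{The condition on $\sigma$.} The bound $\sigma_0$ does not depend on $n$, and denoising is impossible throughout $(0,\sigma_0]$ for the systems considered in \citep{lalley}. Some such bound is needed: by Theorem \ref{thm:lower}(2), for any given $\gamma$ the root-$n$ rate fails once $\sigma>\sigma_1\theta^{-2\gamma}$.

\section{Discussion}

We have shown that smooth statistics of an unknown hyperbolic system can be estimated at the parametric rate from data that cannot be denoised. We have also located the smoothness at which this begins, and the small-noise exponent below it.

Several questions remain. For $\gamma\le1+d/2$ we determine the exponent only in the limit $\sigma\downarrow0$, and not at each fixed $\sigma$. We do not identify the critical noise level for the root-$n$ rate, and the $\sigma_0$ given by the proof is very small. The noise variance is assumed known, and the running time is a polynomial of high degree. The lower bounds use $C^1$-small perturbations, so uniform bounds on higher derivatives of the map may permit faster rates for rough observables. Finally, Assumption \ref{ass}(a) is uniform over orbits, and our proof does not cover nonuniformly hyperbolic systems such as the H\'enon attractor.

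\appendix

\section{Proof of Theorem \ref{thm:conversion}}\label{app:conversion}

\subsection{Preliminary lemmas}
We use three standard bounds for the Taylor polynomial $\Tay_yg$ of degree $\lceil\gamma\rceil-1$. For $u,y,y'$ in the unit cube,
\begin{equation}\label{eq:taylor}
\begin{gathered}
\|\Tay_yg(u)\|\le C\|g\|_\gamma,\qquad
\|g(u)-\Tay_yg(u)\|\le C\|g\|_\gamma|u-y|^\gamma,\\
\|\Tay_yg(u)-\Tay_{y'}g(u)\|\le C\|g\|_\gamma|y-y'|^{\gamma'} .
\end{gathered}
\end{equation}
We also use them with $r+1$ in place of $\gamma$, when the last exponent is $1$. Scalar bounds of this kind extend to any normed space, with the same constants, by applying linear functionals of norm one.

\begin{lemma}\label{lem:eps}
We have $\epsilon_q\to0$ as $q\to\infty$.
\end{lemma}
\begin{proof}
The function $\rho_{ab}$ and its derivatives vanish unless $|a_j-u_j|\ge\eta/2$ for some $j$. The derivative of order $\alpha\le r+1$ of the $j$th factor of $p_a$ is at most
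\[
(2q)^\alpha\max_{0\le i\le\alpha}\pr\{\mathrm{Bin}(q-\alpha,u_j)=qa_j-i\}
\]
in absolute value. For large $q$, Hoeffding's inequality bounds the probability by $e^{-q\eta^2/8}$. The denominator of $\chi_b$ is at least one. Hence the derivatives of order at most $r+1$ of all other factors of $\rho_{ab}$ are bounded by a fixed power of $q$. There are $(q+1)^{2D}$ pairs $(a,b)$, so $\epsilon_q\le Cq^Ce^{-q\eta^2/8}$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $q$ be sufficiently large. Suppose that a term of weight $\omega$ is rewritten at site $t$. Then the terms \eqref{eq:rewrite} have total weight at most $z^{-1/2}\omega$. The sum of their values differs from $\langle H\rangle(x)$ by at most $C\epsilon_q\omega z^{-|t|}\Loss_t(c)$.
\end{lemma}
\begin{proof}
Fix all variables except $u_t$. Then $H$ is a polynomial of degree at most $r$ in each coordinate of $u_t$, so Markov's inequality for polynomials bounds its derivatives by $C\|H\|_\infty$. By \eqref{eq:G} and the Leibniz rule, $\|G\|_{r+1}\le C\epsilon_q\|H\|_\infty$ as a function of $u_t$. It follows from \eqref{eq:decoder} and \eqref{eq:taylor} that
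\[
\|G_\ell\|_\infty\le C\epsilon_q\theta^\ell\|H\|_\infty\qquad(0\le\ell\le L).
\]
Each $G_\ell$ has degree at most $r$ in every scalar coordinate of $u$, so \eqref{eq:rewrite} consists of terms. Since $t\in T\subset I$, adjoining $t+W_\ell$ adds at most $2\ell$ sites to each of $I$ and $T$. Also $\|H'\|_\infty\le\|H\|_\infty$. The new total weight is therefore at most
\[
\omega\Big\{z^{-1}+C\epsilon_q\sum_{\ell\ge0}(z^4\theta)^\ell\Big\}.
\]
By \eqref{eq:z} and Lemma \ref{lem:eps}, this is at most $z^{-1/2}\omega$ for large $q$.

The difference $H-H'$ vanishes when $a_t=b_t$. Integrating over $(A_t,B_t)$ by \eqref{eq:coupling} gives
\[
\langle H\rangle(x)-\langle H'\rangle(x)=\E\,G(A_{I\setminus\{t\}},B_{T\setminus\{t\}},x_I).
\]
The sum $\sum_\ell G_\ell$ telescopes to $\Tay_{c_L(b_{t+W_L})}G$. For every realization of $(A,B)$, at $u=x$, it differs from $G$ by at most $C\epsilon_q\|H\|_\infty|x_t-c_L(B_{t+W_L})|^{r+1}$. Distances in $Q$ are at most one and $r+1\ge k$, so the expected difference is at most $C\epsilon_q\|H\|_\infty\Loss_t(c)$. Finally, $0,t\in I$ implies $\|H\|_\infty\le\omega z^{-|t|}$.
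\end{proof}

\begin{lemma}\label{lem:hermite}
There is $\sigma_0>0$, depending only on $q,r,D,z$, such that the following holds for $\sigma\le\sigma_0$. If $P$ is a polynomial on $Q^I$ of degree at most $q+r$ in each scalar coordinate, $x\in Q^I$, and $\xi$ is standard Gaussian, then
\[
\E\|\tilde P(x+\sqrt2\sigma\xi)\|^2\le z^{|I|}\sup_{Q^I}\|P\|^2 .
\]
\end{lemma}
\begin{proof}
Let $p$ be a univariate polynomial of degree at most $q+r$, and let $u\in[0,1]$, $y\in\mathbb R$ and $\sigma\le1$. Expanding about $u$ and using Markov's inequality for polynomials gives
\[
\|\tilde p(u+\sqrt2\sigma y)\|\le\Gamma(y)\sup_{[0,1]}\|p\|,\qquad\Gamma(y)=1+C_{q,r}\,\sigma(1+|y|)^{q+r}.
\]
The operator $\exp(-\sigma^2\Delta)$ is a product of univariate operators. Applying the bound to one variable at a time yields $\|\tilde P(x+\sqrt2\sigma\xi)\|\le\sup\|P\|\prod_j\Gamma(\xi_j)$, with $D|I|$ independent factors. Choose $\sigma_0\le1$ so that $\{\E\Gamma(\xi_1)^2\}^D\le z$ for $\sigma\le\sigma_0$.
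\end{proof}

\subsection{Proof of the theorem}
By Lemma \ref{lem:step}, the weight of the current list plus the weight of all deleted terms never exceeds $\omega$. The same lemma shows that, after $j$ rounds, the current terms with $T\ne\emptyset$ have weight at most $z^{-j/2}\omega$. Hence the terms that are ever rewritten have total weight at most $C\omega$. Each is rewritten at a site with $|t|<w$, so all rewritings together change the total value by at most $C\omega\epsilon_q\sum_{|t|<w}z^{-|t|}\Loss_t(c)$.

A term with $|I|>w$ has value at most $z^{-w}$ times its weight. The terms with $T\ne\emptyset$ left after $2w$ rounds have total weight at most $z^{-w}\omega$. The deletions therefore change the value by at most $2\omega/n$. This proves (1).

For (2), write $P=\sum_jP_j$, where $P_j$ is the value of a final term with interval $I_j$. Then $\sum_jz^{|I_j|}\sup\|P_j\|\le\omega$. The variables $\tilde P_j(Z^t)-P_j(x^t)$ are centered, and two of them are independent when their times differ by at least $|I_j|$. Lemma \ref{lem:hermite} gives
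\[
\E\Big\|\sum_t\lambda(t)\{\tilde P_j(Z^t)-P_j(x^t)\}\Big\|^2\le2|I_j|z^{|I_j|}\sup\|P_j\|^2\sum_t\lambda(t)^2 .
\]
Since $2|I_j|\le Cz^{|I_j|}$, Minkowski's inequality completes the proof. \qed

\section{Proof of Theorem \ref{thm:decoder}}\label{app:decoder}

\subsection{Preliminary lemmas}
For each $\ell$, fix a maximal subset of $\Omega$ as in Assumption \ref{ass}(b), and call its members centers. Assign each $t\in\{1,\ldots,n\}$ to a center that is within $\eta$ of $x^t$ on $W_\ell$. This partitions the times into at most $K\theta^{-d\ell}$ nonempty \emph{cells} of level $\ell$. A word $\beta\in\G^{W_\ell}$ \emph{belongs} to a cell $\Gamma$ if it is within $\eta$ of $x^t$ on $W_\ell$ for some $t\in\Gamma$. The cells are used only in the analysis.

\begin{lemma}\label{lem:overlap}
For each cell $\Gamma$ of level $\ell$, let $\beta_\Gamma$ be a word belonging to $\Gamma$. Then any $b\in\G^{W_\ell}$ is within $4\eta$ of $\beta_\Gamma$ on $W_\ell$ for at most $C$ cells $\Gamma$.
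\end{lemma}
\begin{proof}
The centers of those cells are within $6\eta$ of $b$, and hence within $12\eta\le\delta$ of each other on $W_\ell$. Choose $\ell_0$ with $K\theta^{\ell_0}\le\eta$. By Assumption \ref{ass}(a) and shift invariance, these centers are within $\eta$ of each other at every site $i$ with $i+W_{\ell_0}\subset W_\ell$. Any two of them must therefore differ by more than $\eta$ at one of the other sites, of which there are at most $2\ell_0$. So there are at most $\lceil1/\eta\rceil^{2D\ell_0}$ such centers.
\end{proof}

\begin{lemma}\label{lem:labels}
For every fixed $\Gamma\subset\{1,\ldots,n\}$ and $s\ge1$,
\[
\E\{\lambda_{s-1}^+(\Gamma)-8\lambda_s(\Gamma)\}_+\le C8^sw/n .
\]
\end{lemma}
\begin{proof}
At most $3w$ times lie outside the blocks that have two neighbors. Removing them from $\Gamma$ changes the left side by at most $3\cdot8^sw/n$. Assume they have been removed, and that $p=|\Gamma|/n>0$.

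Let $X=\lambda_s(\Gamma)$ and $X'=\lambda^+_{s-1}(\Gamma)$. Then $\E X=p$ and $\E X'\le3p$. Each variable is a sum over blocks of contributions in $[0,8^sw/n]$, and contributions from blocks more than four apart are independent. Both variances are thus at most $C8^swp/n$. Now use
\[
(X'-8X)_+\le(X'-\E X'-p)_++8(\E X-X-p/2)_+
\]
and the inequality $(y-a)_+\le y^2/(4a)$ for $a>0$.
\end{proof}

\subsection{Proof of the theorem}
Put $R_s=\sum_t\lambda^+_s(t)\Loss_t(c^{(s)})$. We must bound $\E R_0$. Fix $1\le s\le s_0$. In Steps 1--3 we condition on the labels and on the noise in the blocks with labels greater than $s$, and we write $\E_s$ and $\pr_s$ accordingly. Then $c^{(s)}$ and $R_s$ are fixed. Stage $s$ reads $Y'$ only on $S_s^+$, where the noise is independent of the conditioning.

\emph{Step 1: errors of the local statistics.} For $\beta\in\G^{W_\ell}$, let
\[
v(\beta)=(v_0(\beta),v_1(\beta))=\sum_t\lambda_s(t)\langle H^\beta\rangle(x^t),\qquad e(\beta)=|\hat v(\beta)-v(\beta)| .
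\]
Fix words $\beta_\Gamma$ as in Lemma \ref{lem:overlap}, and stack the functions $H^{\beta_\Gamma}$ into one vector-valued term. By that lemma, its weight is at most $Cz^{4\ell}$ in the $\ell^1$ norm, and hence also in the Euclidean norm. Its conversion is the vector of the polynomials $P^{\beta_\Gamma}$.

Apply Theorem \ref{thm:conversion}(1) in $\ell^1$ to each $x^t$, $t\in S_s$. All times within distance $w$ of $S_s$ lie in $S_s^+$, and $\lambda_s$ has total mass at most $8^s$. The bias of $(\hat v(\beta_\Gamma))_\Gamma$ therefore has $\ell^1$ norm at most $Cz^{4\ell}(\epsilon_qR_s+8^s/n)$. By Theorem \ref{thm:conversion}(2), the centered part has expected Euclidean norm at most $Cz^{4\ell}8^sn^{-1/2}$. The vector has at most $C\theta^{-d\ell}$ coordinates, so
\begin{equation}\label{eq:errors}
\sum_\Gamma\E_s\,e(\beta_\Gamma)\le Cz^{4\ell}\big(\epsilon_qR_s+8^s\theta^{-d\ell/2}n^{-1/2}\big).
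\end{equation}

\emph{Step 2: the first bad level.} Call $\beta\in\G^{W_\ell}$ \emph{good} if $e(\beta)<\theta^\ell v_0(\beta)/4$, and \emph{bad} otherwise. Fix $t$ and a realization of $B$, and let $\beta=B_{t+W_\ell}$. A time $t'$ contributes to $v(\beta)$ only if $x^{t'}$ is within $6\eta\le\delta$ of $x^t$ on $W_\ell$, and then $|x_{t'}-x_t|\le K\theta^\ell$. If $\beta$ is good, then $v_0>0$ and $v_1/v_0$ is a weighted average of such states. Moreover,
\[
|\bar c(\beta)-v_1/v_0|\le\frac{2e(\beta)}{v_0-e(\beta)}\le\theta^\ell .
\]
Hence $|\bar c(\beta)-x_t|\le(K+1)\theta^\ell$.

Suppose that $B_{t+W_j}$ is good for all $j\le\ell$. By induction on $j$, the box in Step 3 of Algorithm \ref{alg:decoder} contains $x_t$, because $K_1\theta^j=(K+1)\theta^{j-1}$. Clipping then does not increase the distance to $x_t$, so $|c^{(s-1)}_\ell(B_{t+W_\ell})-x_t|\le(K+1)\theta^\ell$. If instead $\ell$ is the first bad level, this bound at level $\ell-1$ and \eqref{eq:decoder} give $|c_L^{(s-1)}(B_{t+W_L})-x_t|\le C\theta^\ell$. For $\ell=0$ the last bound is trivial. Therefore
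\begin{equation}\label{eq:firstbad}
\E_s\Loss_t(c^{(s-1)})\le C\theta^{kL}+C\sum_{\ell=0}^L\theta^{k\ell}\,\pr_s(B_{t+W_\ell}\text{ is bad}).
\end{equation}

\emph{Step 3: the frequency of bad words.} Fix $\ell$. In each cell $\Gamma$, choose a time $t_\Gamma$ that maximizes $\pr_s(B_{t+W_\ell}\text{ is bad})$, and put $\beta_\Gamma=B_{t_\Gamma+W_\ell}$. These words belong to their cells and are independent of the noise used in stage $s$. Thus \eqref{eq:errors} applies to them.

For $t'\in\Gamma$, every safe rounding of $x^{t'}$ is within $4\eta$ of $\beta_\Gamma$ on $W_\ell$. Hence $v_0(\beta_\Gamma)\ge\lambda_s(\Gamma)$, which implies
\[
\lambda_s(\Gamma)1\{\beta_\Gamma\text{ is bad}\}\le4\theta^{-\ell}e(\beta_\Gamma).
\]
It follows that
\begin{equation}\label{eq:badmass}
\sum_t\lambda^+_{s-1}(t)\,\pr_s(B_{t+W_\ell}\text{ is bad})
\le\sum_\Gamma\{\lambda^+_{s-1}(\Gamma)-8\lambda_s(\Gamma)\}_++32\,\theta^{-\ell}\sum_\Gamma\E_s\,e(\beta_\Gamma).
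\end{equation}

\emph{Step 4: the recursion.} Combine \eqref{eq:errors}--\eqref{eq:badmass}, take expectations, and apply Lemma \ref{lem:labels} to the cells, which are not random. This gives
\[
\E R_{s-1}\le C8^s\theta^{kL}+C\frac{8^sw}{n}\sum_{\ell=0}^L\theta^{(k-d)\ell}
+C\big(\epsilon_q\E R_s+8^sn^{-1/2}\big)\sum_{\ell=0}^L\big(z^4\theta^{k-1-d/2}\big)^\ell .
\]
The last sum is bounded, by \eqref{eq:z}. The other sum is at most $C(L+1)\max\{1,n^{(d-k)/(2k)}\}$, where $(d-k)/(2k)<1/2$ because $d<2k$. As $w$ and $L$ are $O(\log n)$, we obtain
\[
\E R_{s-1}\le C\epsilon_q\,\E R_s+C8^sn^{-1/2}.
\]
The constant does not depend on $q$. Fix $q$ so large that Theorem \ref{thm:conversion} applies and $C\epsilon_q\le1/16$, and take $\sigma_0$ from that theorem. Since $R_{s_0}\le8^{s_0}$,
\[
\E R_0\le2^{-s_0}+Cn^{-1/2}\sum_{s\ge1}16^{1-s}8^s\le Cn^{-1/2}. \qed
\]

\section{Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:invariant}}\label{app:upper}

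\subsection{Proof of Theorem \ref{thm:upper}}
We allow $f$ to be vector valued. Write $\hat I(f)-\mu_n(f)=e_1+e_2$, where $e_1=\E\{\hat I(f)\mid\hat c\}-\mu_n(f)$. By \eqref{eq:decoder} and \eqref{eq:taylor}, the terms \eqref{eq:fterms} satisfy $\|H_\ell\|_\infty\le C\|f\|_\gamma\theta^{\gamma'\ell}$. By \eqref{eq:z}, their total weight is at most $C\|f\|_\gamma$. Their sum telescopes, so \eqref{eq:taylor} and Jensen's inequality give
\[
\Big\|\sum_\ell\langle H_\ell\rangle(x^t)-f(x_t,\ldots,x_{t+m-1})\Big\|\le C\|f\|_\gamma\sum_{i=0}^{m-1}\Loss_{t+i}(\hat c)^{\gamma/k}.
\]
Recall that $Y''$ is independent of $\hat c$, and that $R_0=n^{-1}\sum_t\Loss_t(\hat c)\le1$. Theorem \ref{thm:conversion}(1) and another use of Jensen's inequality yield $\|e_1\|\le C\|f\|_\gamma(R_0^{\gamma/k}+w/n)$. The term $w/n$ accounts for the $2w$ omitted times. Theorems \ref{thm:decoder} and \ref{thm:conversion}(2) now give
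\begin{equation}\label{eq:e1e2}
\E\|e_1\|\le C\|f\|_\gamma n^{-\gamma/(2k)}\ \text{ in any norm},\qquad
\E\|e_2\|\le C\|f\|_\gamma n^{-1/2}\ \text{ in the Euclidean norm}.
\end{equation}
In each bound, $\|f\|_\gamma$ refers to the norm in question. This proves (1).

For (2), we first check the sparsity claim of Section \ref{sec:estimation}. We have $i+W_\ell\subset W_{\ell+m}$ for $0\le i<m$. By Assumption \ref{ass}, the blocks $(x_0,\ldots,x_{m-1})$, $x\in\Omega$, are therefore covered by $K\theta^{-d(\ell+m)}$ balls of radius $K\theta^\ell$. Take the least $\ell$ with $K\theta^\ell\le2^{-j}$. It follows that at most $C_02^{dj}$ coordinates of $\phi_j$ are nonzero somewhere on these blocks.

Let $p=\mu_n(\phi_j)$ and $e=\hat I(\phi_j)-p=e_1+e_2$. Let $\hat S$ be the set of retained coordinates, and let $S$ be a set of the same size containing the support of $p$. By the choice of $\hat S$,
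\[
\sum_{S\setminus\hat S}|p_i+e_i|\le\sum_{\hat S\setminus S}|p_i+e_i|=\sum_{\hat S\setminus S}|e_i| .
\]
Consequently,
\[
\|\hat p_j-p\|_{\ell^1}\le2\sum_{S\cup\hat S}|e_i|\le2\|e_1\|_{\ell^1}+2\sqrt{2N_j}\,\|e_2\|_{\ell^2}.
\]
The Lipschitz norm of $\phi_j$ is at most $C2^j$, both in $\ell^1$ and in $\ell^2$. So \eqref{eq:e1e2} gives
\begin{equation}\label{eq:pj}
2^{-j}\,\E\|\hat p_j-\mu_n(\phi_j)\|_{\ell^1}\le C\big(n^{-1/(2k)}+2^{dj/2}n^{-1/2}\big).
\end{equation}

Let $g$ be $1$-Lipschitz with $g(0)=0$, and let $g_j$ be its multilinear interpolant at mesh $2^{-j}$, with $g_{-1}=0$. Then $|g-g_J|\le2^{-J}$, and $g_j-g_{j-1}$ is a combination of the coordinates of $\phi_j$ with coefficients bounded by $2^{1-j}$. By Kantorovich duality, any two probability measures on $Q^m$ satisfy
\begin{equation}\label{eq:multiscale}
\Was(\nu,\nu')\le2^{1-J}+\sum_{j=0}^J2^{1-j}\|\nu(\phi_j)-\nu'(\phi_j)\|_{\ell^1}.
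\end{equation}
The grid measure with masses $\mu_n(\phi_J)$ integrates every $\phi_j$, $j\le J$, exactly as $\mu_n$ does. Hence the value of \eqref{eq:LP} at $\hat\mu$ is at most its value at $\mu_n$. By \eqref{eq:pj}, \eqref{eq:multiscale} and the triangle inequality,
\[
\E\,\Was(\hat\mu,\mu_n)\le2^{1-J}+C(J+1)\big(n^{-1/(2k)}+2^{dJ/2}n^{-1/2}\big).
\]
Both $2^{-J}$ and $2^{dJ/2}n^{-1/2}$ are at most $Cn^{-1/(d+2)}\le Cn^{-1/(2k)}$. This proves (2). \qed

\subsection{Proof of Corollary \ref{cor:invariant}}
Apply Theorem \ref{thm:upper} conditionally on $x$. Summing the covariances gives $\E|\mu_n(f)-\mu(f)|\le C\|f\|_\gamma n^{-1/2}$, which proves the first assertion.

For the second, let $g$ be a coordinate of $\phi_j$, $j\le J$. Its autocovariance at lag $t$ is at most $\min\{\mu(g),C4^j\theta_2^{\,t}\}$ in absolute value. Hence $\mathrm{var}\{\mu_n(g)\}\le C\{\mu(g)\log n+1/n\}/n$. At most $N_j\le Cn$ coordinates contribute, and their means sum to one. The Cauchy--Schwarz inequality gives $\E\|\mu_n(\phi_j)-\mu(\phi_j)\|_{\ell^1}\le C(N_j\log n/n)^{1/2}$. By \eqref{eq:multiscale}, $\E\,\Was(\mu_n,\mu)\le Cn^{-1/(d+2)}(\log n)^{1/2}$. \qed

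\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

In this appendix, constants may depend on the affine system, $\gamma$, $\sigma$ and $\varepsilon$ unless stated otherwise, but not on $n$. The letters $L$ and $J$ are chosen anew. We write $\mathbf e$ for the first coordinate vector. The observables depend only on the first of the $m$ states.

\subsection{Preliminary lemmas}
Let $\kappa>0$ be a lower bound on the distances of the cubes $g_j+\theta[0,1]^{D_0}$ from each other and from the boundary of the unit cube. If $j$ is the least index such that $o$ and $o'$ differ on $W_j$, then
\begin{equation}\label{eq:sep}
\kappa\theta^j\le|\pi_0(o)-\pi_0(o')|\le\theta^{j-1}.
\end{equation}
For a word $\beta\in\{1,\ldots,M\}^{W_L}$, let $\Lambda_\beta=\{\pi_0(o):o_{W_L}=\beta\}$. There are $N=M\theta^{-dL}$ such cylinders. Their diameters are at most $\theta^L$, and their mutual distances are at least $\kappa\theta^L$. By mollification, choose smooth functions $\psi_\beta$ that equal one within distance $\kappa\theta^L/8$ of $\Lambda_\beta$, vanish beyond distance $\kappa\theta^L/3$, and have derivatives of order $i$ bounded by $C_i\theta^{-iL}$. Their supports are disjoint. Fix $0<\kappa_0\le\kappa/8$.

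\begin{lemma}\label{lem:class}
Suppose that $v(\beta)\in\mathbb R^D$ and $|v(\beta)|\le\kappa_0\theta^L$ for all $\beta$. The set of sequences
\begin{equation}\label{eq:perturbed}
x_t=\pi_t(o)+v(o_{t+W_L})
\end{equation}
satisfies Assumption \ref{ass} for every $\delta\le\kappa/4$, with $K$ independent of $L$ and $v$.
\end{lemma}
\begin{proof}
The sequences lie in $Q$ and form a shift-invariant set. The perturbation changes the difference in \eqref{eq:sep} by at most $\kappa\theta^L/4$ if $j\le L$, and leaves it unchanged if $j>L$. Hence $\kappa\theta^j/2\le|x_0-x_0'|\le2\theta^{j-1}$. Two sequences that are $\delta$-close on $W_\ell$ thus have the same symbols there, and (a) follows. Choose $\ell_1$ with $2\theta^{\ell_1}\le\eta$. Sequences with the same symbols on $W_{\ell+\ell_1}$ are $\eta$-close on $W_\ell$, and (b) follows.
\end{proof}

For small $\kappa_0$, the map $\mathrm{id}+\sum_\beta v(\beta)\psi_\beta$ is a diffeomorphism that is $C^1$-close to the identity. So \eqref{eq:perturbed} describes the orbits of a smooth conjugate of the affine system.

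\begin{lemma}\label{lem:lecam}
Let $\pr_+$ and $\pr_-$ be two joint laws of a real target $\tau$ and the data. Suppose that the two laws of the data are within $1/2$ in total variation, and that $\pr_+(\tau\ge a+h)\ge7/8$ and $\pr_-(\tau\le a-h)\ge7/8$. Then every estimator satisfies $\E_+|\hat\tau-\tau|+\E_-|\hat\tau-\tau|\ge h/4$.
\end{lemma}
\begin{proof}
We have $\pr_+(\hat\tau\le a)+\pr_-(\hat\tau>a)\ge1/2$. Hence the two probabilities of the event $|\hat\tau-\tau|\ge h$ sum to at least $1/4$.
\end{proof}

\begin{lemma}\label{lem:erasure}
Let $o\in\{-1,1\}$. An observation with law $\mathcal N(og,\tau^2I)$ can be generated from an experiment that reveals $o$ with some probability $p\le\|g\|_{\ell^2}/\tau$, independently of $o$, and otherwise reveals nothing.
\end{lemma}
\begin{proof}
The total variation distance $p$ between the two Gaussian laws is at most $\|g\|_{\ell^2}/\tau$. They can be written as $(1-p)\nu_0+p\nu_\pm$, with a common probability measure $\nu_0$.
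\end{proof}

\subsection{Proof of part (1)}
Translating a fixed orbit by $\sigma n^{-1/2}\mathbf e$ changes the law of the data by less than $1/2$ in total variation. It changes the time average of the first coordinate by $\sigma n^{-1/2}$. Lemma \ref{lem:lecam} gives the bound $c_*n^{-1/2}$.

For the other bound, fix $0<\varepsilon'\le1/d$ and an integer $J>2/\varepsilon'$. Choose $L$ with $\theta^L\asymp n^{-(1+\varepsilon')/(d+2)}$. Then $N\to\infty$ and $N\le n$ for large $n$. Let $o$ be a periodic de Bruijn sequence, in which each word of length $|W_L|$ occurs once per period. The number $n_\beta$ of times $1\le t\le n$ with $o_{t+W_L}=\beta$ is then at most $2n/N$.

Define two priors as follows. Independently for each $\beta$, draw $J$ uniform signs conditioned to have product $+1$ under the first prior, and $-1$ under the second. Let $U_\beta$ be their sum. Use \eqref{eq:perturbed} with $v(\beta)=\varrho U_\beta\mathbf e$, where $\varrho=\kappa_0\theta^L/J$.

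A sufficient statistic for $U_\beta$ has law $\mathcal N\{U_\beta,\sigma^2/(\varrho^2n_\beta)\}$. It can be generated by observing each of the $J$ signs with noise variance $\sigma^2/(J\varrho^2n_\beta)$ and adding the results. By Lemma \ref{lem:erasure}, it suffices to reveal each sign independently with probability at most
\[
\varrho\sqrt{Jn_\beta}/\sigma\le Cn^{1/2}\theta^{(1+d/2)L}\le Cn^{-\varepsilon'/2}.
\]
Any $J-1$ of the signs are uniform under both priors. The total variation distance between the two laws of the data is therefore at most $N(Cn^{-\varepsilon'/2})^J$, which tends to zero.

Choose points $y_\beta\in\Lambda_\beta$, and let
\[
f(u)=\theta^{\gamma L}\sum_\beta\psi_\beta(u)\{\mathbf e^\top(u-y_\beta)/\varrho\}^J .
\]
Its derivatives of order $i\le\lceil\gamma\rceil$ are bounded by $C\theta^{(\gamma-i)L}$, so $\|f\|_\gamma\le C$. The two priors on the signs have densities $1\pm(\text{product of the signs})$ with respect to the uniform law. Hence, for every real $y$,
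\[
\E_+(y+U_\beta)^J-\E_-(y+U_\beta)^J=2\,J! .
\]
It follows that $\E_+\mu_n(f)-\E_-\mu_n(f)=2\,J!\,\theta^{\gamma L}$. Under either prior, $\mu_n(f)$ is a sum of $N$ independent contributions, each bounded by $C\theta^{\gamma L}/N$. Its variance is thus $o(\theta^{2\gamma L})$. By Chebyshev's inequality, Lemma \ref{lem:lecam} applies with $h=\theta^{\gamma L}/2$. We conclude that $\mathcal R_n(\gamma,\sigma)\ge c_*n^{-\gamma(1+\varepsilon')/(d+2)}$, and $\varepsilon'$ can be taken arbitrarily small. \qed

\subsection{Proof of part (2)}
Use only two of the $M$ symbols, write them as $\pm1$, and let the $o_t$ be independent and uniform. Then $\pi_t(o)=\bar\pi+\sum_{i\in\mathbb Z}h_io_{t+i}$, where $\|h_i\|_{\ell^2}\le C_1\theta^{|i|}$ and $C_1$ depends only on the affine system. Let $\Xi_t=\prod_{i=0}^{L-1}o_{t+i}$. We compare the two systems
\[
x^\pm_t=\pi_t(o)\pm\kappa_0\theta^L\,\Xi_t\,\mathbf e,
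\]
which have the form \eqref{eq:perturbed}.

\emph{Separation of the targets.} For a word $\beta\in\{-1,1\}^{W_L}$, let $y_\beta=\bar\pi+\sum_{i\in W_L}h_i\beta_i$, which lies in the convex hull of $\Lambda_\beta$. Define
\[
f(u)=\theta^{(\gamma-1)L}\sum_\beta\Big(\prod_{i=0}^{L-1}\beta_i\Big)\psi_\beta(u)\,\mathbf e^\top(u-y_\beta).
\]
As before, $\|f\|_\gamma\le C$. Moreover,
\[
f(x_t^\pm)=\pm\kappa_0\theta^{\gamma L}+\theta^{(\gamma-1)L}\sum_{i\notin W_L}(\mathbf e^\top h_i)\,\Xi_to_{t+i}.
\]
For each $i\notin W_L$, the variables $\Xi_to_{t+i}$, $t=1,\ldots,n$, are orthonormal. Thus $\mu_n(f)$ is within $C\theta^{\gamma L}n^{-1/2}$ of $\pm\kappa_0\theta^{\gamma L}$ in root mean square.

\emph{Reduction to erasures.} Split $\sigma\xi_t$ into independent isotropic Gaussian pieces. Attach variance $\sigma^2/2$ to the summand $\pm\kappa_0\theta^L\Xi_t\mathbf e$, and variance $\sigma^2\theta^{|i|}(1-\theta)/\{2(1+\theta)\}$ to the summand $h_io_{t+i}$. Apply Lemma \ref{lem:erasure} to each summand. The data can then be generated from
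\[
(o_j)_{j\in\mathcal V}\quad\text{and}\quad(\pm\Xi_t)_{t\in\mathcal U},
\]
by a rule that is the same for both systems. Here $\mathcal V\subset\mathbb Z$ and $\mathcal U\subset\{1,\ldots,n\}$ are random sets, independent of each other and of $o$. Each integer lies in $\mathcal V$ independently with probability at most $p=\sigma_1/\sigma$. The constant $\sigma_1$ comes from summing $\theta^{|i|/2}$, and depends only on $C_1$ and $\theta$. Each $t$ lies in $\mathcal U$ independently with probability at most $p'=\sqrt2\kappa_0\theta^L/\sigma$.

\emph{A parity argument.} Fix $\mathcal U$ and $\mathcal V$. Suppose that some set of sites outside $\mathcal V$ meets every interval $[t,t+L-1]$, $t\in\mathcal U$, in an odd number of points. Flipping $o$ on that set preserves its law, fixes the revealed symbols, and flips every revealed $\Xi_t$. The two experiments then have the same law.

By linear algebra over $\mathbb F_2$, such a set exists unless there is $\mathcal J\subset\mathcal U$ of odd size for which the modulo $2$ sum $\sum_{t\in\mathcal J}1_{[t,t+L-1]}$ is supported in $\mathcal V$. Splitting $\mathcal J$ at gaps of length at least $L$ gives pieces whose sums have disjoint supports, and one piece has odd size. We may therefore assume that all gaps are shorter than $L$. Each interval meets each residue class modulo $L$ exactly once. As $|\mathcal J|$ is odd, the support of the sum meets every residue class, so it has at least $L$ points.

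There are at most $nL^{j-1}$ such sets $\mathcal J$ of size $j$. By a union bound, the total variation distance between the two laws of the data is at most
\[
\sum_{j\ge1}nL^{j-1}(p')^jp^L\le np^L,
\]
provided $Lp'\le1/2$. Take $L=\lceil\log(2n)/\log(\sigma/\sigma_1)\rceil$. Then $np^L\le1/2$, and $Lp'\to0$ as $n\to\infty$. Lemma \ref{lem:lecam}, with $a=0$ and $h=\kappa_0\theta^{\gamma L}/2$, gives $\mathcal R_n(\gamma,\sigma)\ge c_*\theta^{\gamma L}$. This is the stated bound. \qed

\begin{thebibliography}{99}

\bibitem{botvinick} J. Botvinick-Greenhouse, R. Martin and Y. Yang. Invariant measures in time-delay coordinates for unique dynamical system identification. arXiv:2412.00589, 2024.

\bibitem{bowen} R. Bowen. \emph{Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms}. Lecture Notes in Mathematics 470, Springer, 1975.

\bibitem{cailow} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.

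\bibitem{carrollhall} R. J. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.} 83, 1988.

\bibitem{dunsonwu} D. B. Dunson and N. Wu. Inferring manifolds using Gaussian processes. arXiv:2110.07478, 2021.

\bibitem{fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1991.

\bibitem{jiang} R. Jiang, P. Y. Lu, E. Orlova and R. Willett. Training neural operators to preserve invariant measures of chaotic attractors. \emph{NeurIPS}, 2023.

\bibitem{katok} A. Katok and B. Hasselblatt. \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.

\bibitem{lalley} S. P. Lalley. Beneath the noise, chaos. \emph{Ann. Statist.} 27, 1999.

\bibitem{lalleynobel} S. P. Lalley and A. B. Nobel. Denoising deterministic time series. \emph{Dyn. Partial Differ. Equ.} 3, 2006. arXiv:nlin/0604052.

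\bibitem{lepski} O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.

\bibitem{mackey} L. Mackey, V. Syrgkanis and I. Zadik. Orthogonal machine learning: power and limitations. \emph{ICML}, 2018.

\bibitem{maldonado} C. Maldonado. Fluctuation bounds for chaos plus noise in dynamical systems. \emph{J. Stat. Phys.} 148, 2012.

\bibitem{mmnp} K. McGoff, S. Mukherjee, A. Nobel and N. Pillai. Consistency of maximum likelihood estimation for some dynamical systems. \emph{Ann. Statist.} 43, 2015.

\bibitem{review} K. McGoff, S. Mukherjee and N. Pillai. Statistical inference for dynamical systems: a review. \emph{Statist. Surv.} 9, 2015.

\bibitem{mcgoffnobel} K. McGoff and A. B. Nobel. Empirical risk minimization and complexity of dynamical models. \emph{Ann. Statist.} 48, 2020.

\bibitem{sherstov} A. A. Sherstov. Making polynomials robust to noise. \emph{Theory Comput.} 9, 2013.

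\bibitem{stefanski} L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 1989.

\bibitem{steinwart} I. Steinwart and M. Anghel. Consistency of support vector machines for forecasting the evolution of an unknown ergodic dynamical system from observations with unknown noise. \emph{Ann. Statist.} 37, 2009.

\bibitem{weedbach} J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli} 25, 2019.

\bibitem{wuyang} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020.

\end{thebibliography}
\end{document}
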